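# Total Positivity of Monotone Infection Dynamics in a Homogeneous Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the controlled infection model of Arabneydi and Aghdam, $n$ identical users update their states simultaneously, and the next number of infected users is a sum of two binomial variables. This paper asks whether the same transitions can be produced by an epidemic in which users change state one at a time. It is shown that if the infection is monotone (more infected users never make anyone safer), then every minor of the transition matrix is nonnegative, for every $n$. If, in addition, the infection and cure probabilities sum to less than one, the number of infected users is exactly a sampled birth-and-death process with time-varying rates, under every control strategy. In that case the full $2^n\times 2^n$ transition matrix of the users has only real nonnegative eigenvalues, although the chain is generally not reversible. For smooth probabilities bounded away from zero and one, and nondegenerate mean-field equilibria, the large-population limit of each eigenvalue of the count chain is identified. Examples show that neither monotonicity nor homogeneity can be dropped.

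## I. Introduction

The spread of a disease or a rumor through a network is commonly described by a Markov chain in which each user is susceptible or infected [1]. When the users are identical, it suffices to follow the number of infected ones. There are two standard ways to model this number, and much more is known about the first.

In continuous-time models, users change state one at a time, so the count is a birth-and-death process. Its transition matrices are *totally nonnegative*: all their minors are nonnegative [3]. The spectrum is real, and passage times between the extreme states are sums of independent variables [4]. Much of this theory follows from total nonnegativity alone [6], which is also used in systems theory [7]; see [8] for recent results on chains assumed to have a bidiagonal factorization. Frydman and Singer [5] proved that the nonsingular totally nonnegative stochastic matrices are precisely the transition matrices of time-inhomogeneous birth-and-death processes.

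In discrete-time models, by contrast, any number of users may change state in one step. Arabneydi and Aghdam [2] study the optimal control of such a network, with nonlinear infection and cure probabilities. Their Bellman equation is built on a matrix whose rows are convolutions of two binomial laws. Total nonnegativity of this matrix follows from classical results in three special cases. If a user's own state does not affect its next state, the rows are binomial [9]. If the users do not interact, the matrix is a product of scaled Pascal matrices. If there is no cure, it is a scaled triangular Abel–Gontcharoff matrix (see [10] for the related polynomials in epidemics), to which non-intersecting path arguments [11] apply. For a general monotone infection, likelihood-ratio ordering handles the minors of order two [12]. To our knowledge, the higher minors have not been considered.

This paper proves that all minors are nonnegative for every monotone homogeneous network. No linearity, smoothness or stability condition is needed. The result does not follow from monotone coupling, since it fails for two non-identical users. The proof rescales each group of consecutive rows so that its first row allows only cures and its last row only infections, and then propagates positivity by a determinant identity. The remaining results combine this theorem with known tools, which are credited where they are used.

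Section II describes the model and poses two problems. Section III solves them, for finite networks and in the infinite-population limit. Section IV contains examples, and Section V concludes.

## II. Problem Formulation

### A. Notational convention

For a matrix $M$, the submatrix with rows $I$ and columns $J$, both in increasing order, is denoted by $M[I,J]$. For sets of equal size, $J\le I$ means that the $s$-th smallest element of $J$ is at most that of $I$, for every $s$. "Totally nonnegative" is abbreviated to TN, and $\oplus$ is the block-diagonal sum. For $p\in[0,1]$, let $\ell_p(w)=1-p+pw$.

The following standard facts are used. The first four can be found in [13], [14], and the last in [11].

- **(F1)** Submatrices, limits, block-diagonal sums and products of TN matrices are TN. For products, this follows from the Cauchy–Binet formula $\det(AB)[K,J]=\sum_I\det A[K,I]\det B[I,J]$.
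- **(F2)** If all minors with consecutive rows and consecutive columns are positive, then all minors are positive (Fekete). Every TN matrix is a limit of such matrices (Whitney).
- **(F3)** A nonsingular TN matrix of order $n+1$ has positive principal minors. It is a product of $n$ lower bidiagonal matrices followed by $n$ upper bidiagonal matrices, all nonnegative.
- **(F4)** The eigenvalues of a square TN matrix are real and nonnegative. They are positive and simple if the matrix is nonsingular and has positive entries.
- **(F5)** The Pascal matrix $\big[\binom ij\big]$ is TN. Its minor with rows $I$ and columns $J$ is positive if and only if $J\le I$.

### B. Model

The model is that of [2]. User $i\in\{1,\dots,n\}$ has state $x^i_t\in\{0,1\}$ at time $t$, where $1$ means infected. The infected fraction is $m_t=\frac1n\sum_i x^i_t$.

*1) Resources and infectious process:* A manager selects an option $u_t$ from a finite set $\mathcal U$. An infectious process $z_t$ moves in a finite set $\mathcal Z$ with transition probability $\mathbb P(z_{t+1}\mid z_t,u_t)$. A strategy determines $u_t$ from $(m_{1:t},z_{1:t})$, and its cost is $\mathbb E\sum_{t\ge1}\beta^{t-1}c(u_t,m_t,z_t)$, where $\beta\in(0,1)$.

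*2) Dynamics of users:* Given the past, the users and the infectious process move independently. A susceptible user is infected with probability $f^0(u_t,m_t,z_t)$, and an infected user is cured with probability $f^1(u_t,m_t,z_t)$. For fixed $(u,z)$, put
$$a_k=f^0(u,k/n,z)\quad(0\le k<n),\qquad b_k=1-f^1(u,k/n,z)\quad(0<k\le n).$$
The values $a_n$ and $b_0$ play no role, and we set $a_n=a_{n-1}$ and $b_0=b_1$. The transition matrix $P=P(u,z)$ of the count $nm_t$ is given by
$$\sum_{j=0}^nP_{kj}w^j=\ell_{a_k}(w)^{n-k}\,\ell_{b_k}(w)^k,\qquad 0\le k\le n. \tag{1}$$
The $2^n\times2^n$ transition matrix of $(x^1_t,\dots,x^n_t)$ is denoted by $\mathbf P(u,z)$.

### C. Problem statement

**Assumption 1.** For every $(u,z)$ and $0\le k<n$,
$$a_k\le a_{k+1},\qquad b_k\le b_{k+1},\qquad a_k\le b_{k+1}. \tag{2}$$

This says exactly that each user's probability of being infected at the next step is nondecreasing in the current set of infected users.

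**Assumption 2.** For every $(u,z)$ and $0\le k\le n$, $a_k<b_k$.

Both assumptions hold for all $n$ if $f^0$ is nondecreasing in $m$, $f^1$ is nonincreasing in $m$, and $f^0+f^1<1$ for $m<1$.

**Problem 1.** Decide whether $P(u,z)$ is the transition matrix of a process in which infections and cures occur one at a time.

**Problem 2.** Decide whether $P(u,z)$ and $\mathbf P(u,z)$ can have oscillatory modes, that is, negative or nonreal eigenvalues. Relate the spectrum of $P(u,z)$ to the infinite-population dynamics.

## III. Theoretical results

Both problems will be reduced to the signs of the minors of $P$. The argument is an induction over groups of consecutive rows, for which some terminology is needed.

Let $K=\{k,\dots,l\}\subseteq\{0,\dots,n\}$, and let $a_i,b_i\in[0,1]$ be arbitrary for $i\in K$. The associated *block* is the matrix $M$, with columns $0,\dots,n$, whose row $i\in K$ lists the coefficients of $\ell_{a_i}^{n-i}\ell_{b_i}^i$. The block is *monotone* if consecutive rows satisfy (2). It is *strict* if $(a_i)$ and $(b_i)$ are strictly increasing and $a_i<b_i$ for all $i$.

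For $0\le\alpha<\gamma\le1$, let $S(\alpha,\gamma)$ be the square matrix with rows $\ell_\alpha^{n-i}\ell_\gamma^i$, $0\le i\le n$. If $p'=(p-\alpha)/(\gamma-\alpha)$, then $\ell_p=(1-p')\ell_\alpha+p'\ell_\gamma$. Hence a block with all parameters in $[\alpha,\gamma]$ factors as
$$M=M'\,S(\alpha,\gamma), \tag{3}$$
where $M'$ is the block with parameters $a_i',b_i'$. This rescaling preserves all inequalities between parameters.

Let $0<\gamma<1$ and $0<\alpha<1$. The entries of $S(0,\gamma)$ are $\binom ij\gamma^j(1-\gamma)^{i-j}$, and $S(\alpha,1)$ is $S(0,1-\alpha)$ with rows and columns reversed. By (F5), both matrices are TN, and
$$\det S(0,\gamma)[I,J]>0\iff J\le I,\qquad \det S(\alpha,1)[I,J]>0\iff I\le J. \tag{4}$$
Moreover, $S(0,1)$ is the identity, and $S(\alpha,\gamma)=S(\alpha/\gamma,1)S(0,\gamma)$ by (3). Thus every $S(\alpha,\gamma)$ is TN and nonsingular.

**Lemma 1.** *Let $M$ be a strict block with $r$ rows $K=\{k,\dots,l\}$, and let $J=\{j_1<\dots<j_r\}$. Then $\det M[K,J]=0$ if*
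$$(a_k=0\ \text{ and }\ j_1>k)\qquad\text{or}\qquad(b_l=1\ \text{ and }\ j_r<l). \tag{5}$$
*In every other case, $\det M[K,J]>0$.*

*Proof.* If $a_k=0$, row $k$ vanishes to the right of column $k$. If $b_l=1$, row $l$ vanishes to the left of column $l$. This proves the first claim.

The second claim is proved by induction on $r$. For $r=1$ we have $a_k<1$ and $b_k>0$, and the claim simply describes the support of a sum of two binomial variables. Let $r\ge2$. There are three steps.

*Step 1: $a_k=0$ and $b_l=1$.* Write $[J]=\det M[K,J]$. For a set $B$ of $r-1$ columns, let $[B]^-$ be the minor on rows $k,\dots,l-1$, and let $[B]^+$ be the minor on rows $k+1,\dots,l$. Since $b_{l-1}<1$ and $a_{k+1}>0$, the induction hypothesis shows that both are nonnegative and
$$[B]^->0\iff\min B\le k,\qquad [B]^+>0\iff\max B\ge l. \tag{6}$$

Let $j_1\le k$ and $j_r\ge l$. We prove $[J]>0$ by a second induction, on the span $j_r-j_1$. If $J$ is an interval, then $J=K$. The first row of $M[K,K]$ is $(b_k^k,0,\dots,0)$, so
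$$[K]=b_k^k\,[K\setminus\{k\}]^+>0.$$

Otherwise, choose $q\notin J$ with $j_1<q<j_r$, and put $B=(J\setminus\{j_1,j_r\})\cup\{q\}$. For either choice of sign,
$$[B]^\pm\,[J]=[J\setminus\{j_r\}]^\pm\,[B\cup\{j_r\}]+[J\setminus\{j_1\}]^\pm\,[B\cup\{j_1\}]. \tag{7}$$
This is the identity behind Fekete's criterion. It is the three-term Plücker relation for $M$ with a unit column appended on the right. The sets $B\cup\{j_r\}$ and $B\cup\{j_1\}$ have smaller span than $J$, so every factor on the right is nonnegative.

If $\min B\le k$, take the minus sign. Then $[B]^-$ and $[J\setminus\{j_r\}]^-$ are positive by (6), and $[B\cup\{j_r\}]>0$ by the second induction. Hence $[J]>0$.

If $\min B>k$, then $\max B\ge k+r-1=l$, because $B$ has $r-1$ elements. Take the plus sign. Now $[B]^+$, $[J\setminus\{j_1\}]^+$ and $[B\cup\{j_1\}]$ are positive, and again $[J]>0$.

*Step 2: $a_k=0$ and $b_l<1$.* By (3), $M=M'S(0,b_l)$, where $M'$ is covered by Step 1. All terms in the Cauchy–Binet expansion of $\det M[K,J]$ are nonnegative. If $j_1\le k$, the term with $I=\{j_1,\dots,j_{r-1},n\}$ is positive by Step 1 and (4).

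*Step 3: $a_k>0$.* By (3), $M=M'S(a_k,1)$, where $M'$ is covered by Step 1 or Step 2, and $b_l'=1$ if and only if $b_l=1$. Again all Cauchy–Binet terms are nonnegative. If (5) fails, the term with $I=\{0,j_2,\dots,j_r\}$ is positive. ∎

Assumption 1 also allows rows with $b_i<a_i$. They are handled by the following known property of de Casteljau subdivision.

**Lemma 2.** *For $0<\eta<1$, the matrix $G_\eta$ obtained by placing $S(0,\eta)$ above $S(\eta,1)$ is TN.*

*Proof.* By multilinearity, a matrix remains TN when a nonnegative combination of two adjacent rows is inserted between them. Start from the identity matrix, with rows $1,w,\dots,w^n$. At stage $s=0,\dots,n-1$, the rows $\ell_\eta^sw^j$, $0\le j\le n-s$, are consecutive. Between each adjacent pair of them, insert
$$\ell_\eta^{s+1}w^j=(1-\eta)\ell_\eta^sw^j+\eta\,\ell_\eta^sw^{j+1}.$$
Then delete the rows $\ell_\eta^sw^j$ with $0<j<n-s$. The final list is $1,\ell_\eta,\dots,\ell_\eta^n,\ell_\eta^{n-1}w,\dots,w^n$. Repeating its middle row gives $G_\eta$. ∎

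**Theorem 1.** *Let Assumption 1 hold. Then $P(u,z)$ is totally nonnegative for every $(u,z)$. If Assumption 2 also holds, then $P(u,z)$ is nonsingular.*

*Proof.* We show that every monotone block $M$ is TN. The matrix $P$ is the case $K=\{0,\dots,n\}$.

Suppose first that $a_i\le b_i$ for all $i$. For $0<\varepsilon<1$, the parameters
$$(1-\varepsilon)a_i+\varepsilon\frac{i+1}{n+3},\qquad(1-\varepsilon)b_i+\varepsilon\frac{i+2}{n+3}$$
lie in $(0,1)$ and define a strict block. By Lemma 1, all its minors with consecutive rows are positive. By (F2), all its minors are positive. Letting $\varepsilon\to0$ shows that $M$ is TN.

For the general case, use induction on the number of rows, one row being trivial. By continuity, assume that all parameters lie in $(0,1)$. By the first part, assume that $b_h<a_h$ for some $h$. If $h<l$, cut the block after row $h$ and put $\eta=a_h$. If $h=l$, cut it before row $l$ and put $\eta=b_l$. In both cases, (2) shows that all parameters above the cut lie in $[0,\eta]$, and all those below it lie in $[\eta,1]$. Applying (3) to the two parts gives
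$$M=(M_1'\oplus M_2')\,G_\eta,$$
where $M_1'$ and $M_2'$ are monotone blocks with fewer rows. Hence $M$ is TN by Lemma 2.

Finally, let $M$ be a monotone block with $a_i<b_i$ for all $i$. We show by induction on $|K|$ that $\det M[K,K]>0$, the empty determinant being $1$. Apply (3) with $[\alpha,\gamma]=[a_k,b_l]$. Since both factors are TN,
$$\det M[K,K]\ge\det M'[K,K]\,\det S(a_k,b_l)[K,K].$$
The second factor is positive by (F3). As $a_k'=0<b_k'$, the first equals $(b_k')^k\det M'[K\setminus\{k\},K\setminus\{k\}]$, which is positive by induction. ∎

The next theorem solves Problem 1. The passage from total nonnegativity to a birth-and-death process is that of [5]; a short proof is included.

**Theorem 2.** *Let Assumption 1 hold. Then*
$$P(u,z)=C_1\cdots C_n\,E_1\cdots E_n, \tag{8}$$
*where each $C_i$ is a stochastic matrix that keeps the count or lowers it by one, and each $E_i$ is a stochastic matrix that keeps it or raises it by one. If Assumption 2 also holds, then $P(u,z)$ is the transition matrix over $[0,1]$ of a birth-and-death process on $\{0,\dots,n\}$ whose rates are finite and piecewise constant in time.*

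*Proof.* Suppose first that $P$ is nonsingular. By Theorem 1 and (F3), $P=B_1\cdots B_{2n}$ with nonnegative bidiagonal factors, whose diagonals must be positive. Let $D_i$ be the diagonal matrix of the positive vector $B_{i+1}\cdots B_{2n}\mathbf 1$. Both $D_0$ and $D_{2n}$ are the identity. The matrices $D_{i-1}^{-1}B_iD_i$ are stochastic and have positive diagonals, and their product is $P$. This gives (8).

The same argument applies to every nonsingular TN stochastic matrix. By (F2) and normalization of the rows, a singular $P$ is a limit of such matrices. The set of products of the form (8) is compact, so (8) holds in this case too.

Under Assumption 2, $P$ is nonsingular. Consider a factor $E_i$, which moves $k$ to $k+1$ with some probability $q_k<1$. For $k=n-1,\dots,0$ in turn, switch on only the transition $k\to k+1$, with integrated rate $-\log(1-q_k)$. In this order no trajectory jumps twice, so the resulting matrix is $E_i$. The factors $C_i$ are treated in the same way, in the order $k=1,\dots,n$. Concatenating the $2n^2$ time intervals completes the proof. ∎

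**Remark 1.** Let Assumptions 1 and 2 hold, and run the rates for $(u_t,z_t)$ during $[t,t+1]$. Under any strategy, the sampled process $(m_t,z_t,u_t)$ has the same law as in Section II. The finite-population control problem of [2] is therefore exactly a sampled-data control problem for a birth-and-death process, with the same costs and optimal strategies. This statement concerns the number of infected users, not their identities.

Theorem 1 also gives the form of the time needed to clear a fully infected network. The principle that total positivity passes to first-passage laws is due to Karlin [6].

**Corollary 1.** *Let Assumption 1 hold, and let the same matrix $P$ act at every step. Let $\tau$ be the first-passage time from $n$ infected users to none, and suppose that it is almost surely finite. Then $\tau$ is distributed as a constant plus a finite sum of independent Bernoulli and geometric variables:*
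$$\mathbb E[s^\tau]=s^d\prod_i(1-q_i+q_is)\prod_i\frac{1-\theta_i}{1-\theta_is}.$$
*Each $\theta_i\in(0,1)$ is an eigenvalue of $Q=[P_{kj}]_{1\le k,j\le n}$. Moreover, $\operatorname{Var}\tau\le\mathbb E[\tau]/(1-\theta)$, where $\theta$ is the largest $\theta_i$, or $0$ if there is none.*

*Proof.* Let $N$ consist of rows $1,\dots,n$ of $P$, followed by the row $(0,\dots,0,1)$. It is TN. Let $\rho=(P_{k0})_{k\ge1}$, and consider the linear system
$$v_{t+1}=\rho\,\omega_t+Qv_t,\qquad y_t=(v_t)_n.$$
The matrix $N$ maps the column $(\omega_t,v_t)$ to $(v_{t+1},y_t)$. Hence the map
$$(\omega_T,\dots,\omega_0,v_0)\mapsto(v_{T+1},y_T,\dots,y_0)$$
is a product of matrices $\mathrm{Id}\oplus N\oplus\mathrm{Id}$, and is TN. The coefficient of $\omega_i$ in $y_t$ is $\mathbb P(\tau=t-i)$. Reversing rows and columns shows that the Toeplitz matrix $[\mathbb P(\tau=t-i)]_{t,i\ge0}$ is TN.

By [15], a one-sided sequence with this property has a generating function
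$$Cs^de^{\gamma s}\prod_i(1+\gamma_is)\Big/\prod_i(1-\theta_is),$$
with nonnegative, summable parameters. Here this function equals the rational function $s\big((\mathrm{Id}-sQ)^{-1}\rho\big)_n$. So both products are finite, $\gamma=0$, and each nonzero $\theta_i$ is an eigenvalue of $Q$. The function is bounded on $[0,1)$, so $\theta_i<1$. Normalizing at $s=1$ gives the formula. Each summand has variance at most $1/(1-\theta)$ times its mean, which gives the last claim. ∎

We now turn to Problem 2, first at the level of individual users.

**Theorem 3.** *Let Assumption 1 hold, and let $a_k\le b_k$ for all $k$ and all $(u,z)$. There is a basis, depending only on $n$, in which every $\mathbf P(u,z)$ is block diagonal with TN blocks. Consequently, for every finite sequence $(u_1,z_1),\dots,(u_T,z_T)$, all eigenvalues of*
$$\mathbf P(u_1,z_1)\cdots\mathbf P(u_T,z_T)\qquad\text{and}\qquad P(u_1,z_1)\cdots P(u_T,z_T)$$
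*lie in $[0,1]$. If Assumption 2 holds, $a_0>0$ and $b_n<1$, then the eigenvalues of $P(u,z)$ are positive and simple.*

*Proof.* Write $|x|=\sum_ix^i$. For $0\le i\le n/2$, let $H_i$ be the span of the products
$$\chi(x)=\prod_{s=1}^i(x^{p_s}-x^{q_s})$$
with $2i$ distinct indices. It is classical that restriction to $\{|x|=j\}$ maps $\bigoplus_{i\le\min(j,n-j)}H_i$ isomorphically onto the functions on that set; see [16]. Therefore the functions $\chi(x)\mathbb 1(|x|=j)$, with $\chi$ in a basis of $H_i$ and $i\le j\le n-i$, form a basis of the functions on $\{0,1\}^n$.

Let $x$ be the current state, with $|x|=k$, and let $y$ be the next state. For distinct users $p$ and $q$,
$$\mathbb E\big[(y^p-y^q)w^{y^p+y^q}\mid x\big]=w\,(b_k-a_k)(x^p-x^q).$$
If a product $\chi$ does not vanish at $x$, each of its $i$ pairs contains exactly one infected user. Conditional independence then gives
$$\mathbb E\big[\chi(y)w^{|y|}\mid x\big]=\chi(x)\,(b_k-a_k)^i\,w^i\,\ell_{a_k}^{\,n-i-k}\,\ell_{b_k}^{\,k-i}.$$
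If $\chi(x)=0$, the expectation is zero. By linearity, the formula extends to all $\chi\in H_i$.

Thus, for each basis element $\chi$ of $H_i$, the span of the functions $\chi(x)\mathbb 1(|x|=j)$ is invariant under $\mathbf P$. The matrix of $\mathbf P$ on this span is $\operatorname{diag}\big((b_k-a_k)^i\big)$ times the monotone block for $n-2i$ users with parameters $(a_k,b_k)_{i\le k\le n-i}$. It is TN by the proof of Theorem 1. The remaining claims follow from Theorem 1, (F1) and (F4). ∎

**Remark 2.** Theorem 3 concerns a given sequence of options and infectious states. A feedback law combines rows of different matrices $P(u,z)$, and the combined matrix need not be TN. Remark 1 does cover feedback strategies.

For the infinite-population limit, fix $(u,z)$ and let $a(m)=f^0(u,m,z)$ and $b(m)=1-f^1(u,m,z)$ be defined on $[0,1]$, independently of $n$. The mean-field dynamics of [2] is the map
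$$\phi(m)=(1-m)a(m)+m\,b(m).$$

**Assumption 3.** The functions $a$ and $b$ are continuously differentiable and nondecreasing, $0<a\le b<1$, and $\phi'(p)\ne1$ at every fixed point $p$ of $\phi$.

Under this assumption, $\phi'\ge0$ and there are finitely many fixed points, all in $(0,1)$. Write $\sigma_p=\phi'(p)$, and form a list as follows:

- each stable fixed point ($\sigma_p<1$) contributes $1,\sigma_p,\sigma_p^2,\dots$;
- each unstable fixed point ($\sigma_p>1$) contributes $\sigma_p^{-1},\sigma_p^{-2},\dots$.

Let $\lambda_0\ge\lambda_1\ge\cdots$ be the positive members of the list, with multiplicity, followed by zeros if there are only finitely many. Mayberry [18] found spectral limits of this form for Gaussian perturbations of circle maps. Here the nonnegativity of the spectrum allows a proof by traces.

**Theorem 4.** *Let Assumption 3 hold, and let $\lambda^{(n)}_0\ge\dots\ge\lambda^{(n)}_n$ be the eigenvalues of $P$ for $n$ users. Then $\lim_{n\to\infty}\lambda^{(n)}_j=\lambda_j$ for every fixed $j$.*

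*Proof.* By Theorem 1 and (F4), the eigenvalues lie in $[0,1]$. We first prove that, for each $t\ge1$,
$$\lim_{n\to\infty}\operatorname{tr}P^t=\sum_p\frac1{|1-\sigma_p^t|}=\sum_j\lambda_j^t. \tag{9}$$
The second equality is a sum of geometric series.

Let $X$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $s^2>0$. The local limit theorem (see [17]) states that
$$\sup_j\Big|s\,\mathbb P(X=j)-\tfrac1{\sqrt{2\pi}}e^{-(j-\mu)^2/(2s^2)}\Big|\le\frac{C_0}{s}, \tag{10}$$
with a universal constant $C_0$. Row $k$ of $P$ is the law of such a sum. Its mean is $n\phi(k/n)$ and its variance is $nv(k/n)$, where $v=(1-m)a(1-a)+mb(1-b)$ is continuous and positive.

For $n\ge2$, split this sum into two nearly equal halves. By (10), the point probabilities of each half are $O(n^{-1/2})$. If the total deviates from its mean by $d$, one half deviates by at least $d/2$. Hoeffding's inequality and the independence of the halves give
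$$P_{kj}\le Cn^{-1/2}\exp\Big(-\frac{(j-n\phi(k/n))^2}{2n}\Big). \tag{11}$$

Define $F:[0,1]^t\to\mathbb R^t$ by $F(m)_i=m_{i+1}-\phi(m_i)$, with indices modulo $t$. Since $\phi$ is nondecreasing, its periodic points are fixed points. So the zeros of $F$ are the constant vectors $p\mathbf 1$. The Jacobian $A_p$ at such a zero satisfies $|\det A_p|=|1-\sigma_p^t|\ne0$. By compactness, there is $\kappa>0$ such that $\|F(m)\|$ is at least $\kappa$ times the distance from $m$ to the nearest zero.

Now write $\operatorname{tr}P^t=\sum_{\mathbf k}\prod_iP_{k_ik_{i+1}}$. Assign each $\mathbf k$ to a zero $p\mathbf 1$ nearest to $\mathbf k/n$, and put $\xi=(\mathbf k-np\mathbf 1)/\sqrt n$. By (11), $n^{t/2}$ times the corresponding term is at most $C^te^{-\kappa^2\|\xi\|^2/2}$. By (10), uniformly for bounded $\xi$, it equals
$$(2\pi v(p))^{-t/2}\exp\Big(-\frac{\|A_p\xi\|^2}{2v(p)}\Big)+o(1).$$
The points $\xi$ lie on a lattice with cell volume $n^{-t/2}$. By dominated convergence, the terms assigned to $p$ sum in the limit to the integral of this Gaussian, which is $1/|\det A_p|$. This proves (9).

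Equation (9) says that all moments of the measure $\nu_n=\sum_j\lambda_j^{(n)}\delta_{\lambda_j^{(n)}}$ converge to those of $\nu=\sum_j\lambda_j\delta_{\lambda_j}$. These measures are supported on $[0,1]$, so $\nu_n\to\nu$ weakly. Let $y\in(0,1)$ differ from every $\lambda_j$, and integrate the function $x^{-1}\mathbb 1(x>y)$. It follows that $\#\{j:\lambda_j^{(n)}>y\}\to\#\{j:\lambda_j>y\}$. Such $y$ are dense, which proves the theorem. ∎

## IV. Examples: A social network and the role of the assumptions

**Example 1 (rumor control).** In the social network of [2], $z\in\{0,\dots,4\}$, and the manager may do nothing, block the source, or broadcast a correction. These options have, respectively,
$$f^0=0.2m(z+1),\quad 0.2m,\quad 0.1m^2,\qquad\text{and}\qquad f^1=0,\quad 0,\quad 0.8.$$
Assumptions 1 and 2 hold for every $n$, so Theorems 1–3 apply. In particular, for the network of $200$ users simulated there, all $2^{200}$ eigenvalues of each $\mathbf P(u,z)$ are real and nonnegative.

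Under repeated broadcasts, $P$ does not depend on $z$, and $\phi(m)=0.2m+0.1m^2(1-m)\le0.225m$. Thus $Qh\le0.225h$ for $h=(1,\dots,n)^\top$, and $Q$ has spectral radius at most $0.225$. By Corollary 1, the number of broadcasts needed to clear a fully misinformed network satisfies $\operatorname{Var}\tau\le1.3\,\mathbb E[\tau]$ for every $n$.

**Example 2 (the rates must vary in time).** Let $n=2$, let all parameters lie in $(0,1)$, and put $o(p)=p/(1-p)$. Reversibility requires $P_{01}P_{12}P_{20}=P_{02}P_{21}P_{10}$, which reduces to
$$o(a_1)\,o(b_1)=o(a_0)\,o(b_2).$$
This fails whenever the cure probability is constant and $a_0<a_1$. Since irreducible birth-and-death processes with constant rates are reversible, constant rates do not suffice in Theorem 2.

**Example 3 (monotonicity is needed).** Let $n=2$, $a_0=a_1=\frac12$, $b_1=1$ and $b_2=\frac45$. Only the second inequality in (2) fails, and the row means $1,\ 1.5,\ 1.6$ are still increasing. Here
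$$P=\begin{pmatrix}0.25&0.5&0.25\\0&0.5&0.5\\0.04&0.32&0.64\end{pmatrix}.$$
Its characteristic polynomial is $(\lambda-1)(\lambda^2-0.39\lambda+0.045)$, which has two nonreal roots. Exchanging the labels "susceptible" and "infected" gives an example in which only the first inequality fails. For the third, take $n=1$ and $a_0>b_1$, so that $\det P<0$.

**Example 4 (homogeneity is needed).** Consider two users who, regardless of their own states, are infected at the next step with probabilities $(0,\frac12)$, $(\frac14,\frac12)$ and $(\frac14,\frac34)$ when $0$, $1$ and $2$ users are infected. The network is monotone, and the count is a Markov chain with matrix
$$\begin{pmatrix}1/2&1/2&0\\3/8&1/2&1/8\\3/16&5/8&3/16\end{pmatrix}.$$
Its determinant is $-1/64$. It therefore has a negative eigenvalue and admits no factorization of the form (8).

## V. Conclusions

The transition matrix of the number of infected users in a monotone homogeneous network was shown to be totally nonnegative for every population size. When the infection and cure probabilities also sum to less than one, the controlled count is a sampled birth-and-death process, and no given sequence of options and infectious states produces an oscillatory mode, even at the level of individual users. Under Assumption 3, the limiting spectrum of the count chain consists of powers of the slopes of the mean-field map at its equilibria.

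Two questions are left for future work. The first is whether the rates in Theorem 2 can be chosen so that the continuous-time epidemic is itself monotone at the level of users. The second is which feedback strategies, beyond those whose closed loop still satisfies (2), preserve total nonnegativity.
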